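\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Learning Merton's Problem with an Unknown Concave Utility: Sharp Regret Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Gu asked whether reinforcement learning for utility maximization can dispense with prior information on the strategy and the value function. We answer this question for an unknown concave utility that is seen only through noisy terminal rewards. With no information at all, no algorithm has sublinear regret for every utility, even in a known Black--Scholes market. Any known lower envelope for the utility near zero wealth is enough: one algorithm then has sublinear regret in every continuous semimartingale market with finite value. We also determine the cost of learning. Suppose the utility lies above a power utility with relative risk aversion $R$ near zero and grows at most like $x^b$. Then the minimax regret over $N$ episodes in an unknown Black--Scholes market is
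\[
N^{\max\{3/5,\;1-2/R,\;b\}+o(1)}.
\]
No smoothness is assumed. For nonnegative utilities of moderate growth, the upper bound with exponent $3/5$ holds in arbitrary markets, up to the error of estimating the market. For the exploratory problem of Chen and Gu with $0<p<1$, no Tsallis index and no temperature level lowers this exponent.
\end{abstract}

\noindent\emph{Key words: Reinforcement learning; Utility maximization; Unknown utility; Minimax regret; Tsallis entropy}

\section{Introduction}
Merton \cite{merton} showed that an investor with constant relative risk aversion (CRRA) in a Black--Scholes market should keep a fixed fraction of wealth in the stock. The martingale method of Karatzas et al.\ \cite{kls} and Cox and Huang \cite{cox} extends the solution to general concave utilities. These solutions take the market and the utility as inputs, although in practice neither is known. Alsabah et al.\ \cite{alsabah} learn risk aversion parameters from a client's choices, and Mostovyi and Zariphopoulou \cite{mz} compute the effect of joint perturbations of the market and the preferences.

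Reinforcement learning (RL) replaces such inputs by experience. Wang et al.\ \cite{wzz} introduced its entropy-regularized formulation in continuous time, and Jia and Zhou \cite{jz} developed actor-critic methods for it. For utility maximization, Jiang et al.\ \cite{jiang} treat logarithmic utility, and Dai et al.\ \cite{dai} prove convergence of an algorithm for power utility. Chen and Gu \cite{cg} use Tsallis entropy with a wealth-dependent temperature. They obtain Gaussian and semicircular optimal policies and show that over-exploration can make the value infinite. Li et al.\ \cite{li} recently added consumption and a no-shorting constraint under Shannon entropy. All these algorithms build on a known form of the solution, such as the value function $f(t)w^p/p$. Chen and Gu end their paper by asking whether this knowledge can be avoided.

If the utility is known, the Black--Scholes value function and strategy are known functions of the market parameters. The question becomes nonparametric when the utility, which is the terminal value function, is itself unknown. This is also the usual convention in RL, where rewards are observed and the reward function is not. To our knowledge, no regret bound was available for Merton's problem in this setting. We prove the following.
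\begin{enumerate}
\item Some prior information is necessary. A lower envelope for the utility near zero is sufficient, with no model of the market (Propositions \ref{p:no} and \ref{p:yes}).
\item In any market, concavity limits the cost of learning a nonnegative utility of moderate growth to $N^{3/5}$, up to logarithms (Theorem \ref{t:gen}).
\item In the Black--Scholes market we find the minimax regret for unbounded utilities (Theorem \ref{t:main}). For power envelopes its exponent is $\max\{3/5,1-2/R,b\}$. When $R>5$, finding out how much wealth can safely be lost costs more than filtering the noise in the rewards.
\item The exponent $3/5$ is also optimal for the Tsallis-regularized objective, already for arbitrarily small perturbations of a CRRA utility (Theorem \ref{t:exp}).
\end{enumerate}

The closest methods come from bandit theory. A learner who can choose where to evaluate a concave function has regret of order $\sqrt N$, up to logarithms (Agarwal et al.\ \cite{agarwal}). An investor chooses only a distribution of terminal wealth, under a budget constraint. This is mediator feedback, studied for finite policy sets by Eldowa et al.\ \cite{eldowa}. The exponent $3/5$ is known for twice differentiable rewards (Liu et al.\ \cite{liu}), whereas our utilities may have kinks and unbounded slopes and values. Shape constraints are used in bandits by Chatterjee and Sen \cite{cs} and Li and Laber \cite{ll}. Our confidence sets are multiscale sets in the manner of D\"umbgen \cite{dumbgen} and Davies et al.\ \cite{dkm}. We count the episodes in which they are wide, as Russo and Van Roy \cite{rvr} do. The new estimate is Lemma \ref{l:width}, which holds for every concave function and every sequence of observation points. Cautious search in small steps appears in Kleinberg and Leighton \cite{kl}, and impossibility results for other bandit models with unbounded losses appear in Liaw and Plaut \cite{lp}.

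Section \ref{s:model} sets up the learning problem and identifies the prior information it requires. Section \ref{s:regret} states the regret bounds, and Section \ref{s:alg} describes the algorithms that attain them. Section \ref{s:concl} concludes. The longer proofs are collected in the Appendix.

\section{Problem Formulation}\label{s:model}
\subsection{Model Setup}
Wealth is measured in units of the bond, the initial wealth is $1$, and the horizon is $T$. Unless stated otherwise there is one stock,
\[
dS_t=\sigma S_t\,d\tilde B_t,\qquad \tilde B_t=B_t+\theta t,
\]
where $B$ is a Brownian motion. The volatility can be read from one price path, so we regard it as known. The Sharpe ratio is unknown, with $|\theta|\le\Theta$ for a given $\Theta>0$. An independent Brownian motion $\bar B$ carries the investor's randomization. Let $\PP_\theta$ be the law of $(\tilde B,\bar B)$ and $\Q=\PP_0$. The density process and the state price density are
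\[
Z^\theta_t=\exp(\theta\tilde B_t-\theta^2t/2),\qquad \xi=1/Z_T^\theta .
\]
A \emph{utility} is a concave nondecreasing function $U:(0,\infty)\to\mathbb R$, with $U(0)=U(0+)$. We write $U_p(x)=x^p/p$. Positive constants $c,C$ may depend on the known data, but not on the number of episodes or on the unknown $U$ and $\theta$.

In the \emph{classical problem}, labelled $\gamma=0$, the investor maximizes $J(X)=\E_\theta U(X)$ over
\[
\mathcal X=\{X\ge0:\ \E^{\Q}X\le1\}.
\]
This set contains the terminal value of every nonnegative self-financing wealth process, randomized or not. Conversely, a member of $\mathcal X$ that depends only on the stock can be replicated, with any surplus capital discarded.

In the \emph{exploratory problem} of \cite{cg}, fix $\gamma>0$, $0<p<1$ and $\beta\ge1$. A policy is a progressively measurable family of densities $\pi_t$ for the fraction of wealth in the stock. Its mean $m_t$ and standard deviation $s_t$ satisfy $\int_0^T(m_t^2+s_t^2)dt<\infty$ almost surely. We write the wealth equation in the form of \cite{dai}, which has the same generator as in \cite{cg}:
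\begin{equation}\label{e:W}
dW_t=\sigma W_t(m_t\,d\tilde B_t+s_t\,d\bar B_t),\qquad
J(\pi)=\E_\theta\Big[U(W_T)+\gamma\int_0^TW_t^p\,\mathcal H_\beta(\pi_t)\,dt\Big].
\end{equation}
Here $\mathcal H_\beta(\pi)=(1-\int\pi^\beta)/(\beta-1)$, and $\mathcal H_1$ is the Shannon entropy. For $p<q<1$, the drift of $W^q$ is at most $W^q(C-cs_t^2)$, so $\E_\theta[W_T^q+\int_0^T W_t^q(1+s_t^2)dt]\le C$. Since $\mathcal H_\beta(\pi_t)\le C+\log s_t$, Jensen's inequality gives, for all policies,
\begin{equation}\label{e:mom}
\E_\theta W_T^q+\E_\theta\Big[\Big(\int_0^TW_t^p\,\mathcal H_\beta(\pi_t)^+dt\Big)^{q/p}\Big]\le C .
\end{equation}
Thus $J$ is well defined and bounded above when $0\le U(x)\le Kx^p$.

In both problems $V=V(U)$ is the supremum of $J$. Learning takes place in episodes. In episode $k$ the learner chooses a strategy $\alpha_k$ from the history $\mathcal F_{k-1}$, which may include private randomness. An independent market path is then drawn. The learner observes the path, the terminal wealth $X_k$, and the reward
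\[
Y_k=U(X_k)+\varepsilon_k,
\]
where the $\varepsilon_k$ are independent standard normal variables. The regret is
\[
\Reg_N=\sum_{k=1}^N\big(V-\E J(\alpha_k)\big).
\]

\subsection{How Much Prior Information Is Needed?}
In this subsection $\gamma=0$. We first record a form of the usual Lagrangian bound.

\begin{lemma}\label{l:dual}
Let $U$ be bounded above. Let $V_x$ be the value with initial wealth $x$, and let $y\ge0$ be a supergradient of $x\mapsto V_x$ at $1$. For $X\in\mathcal X$,
\begin{equation}\label{e:gap}
V-J(X)\ge\E_\theta\Big[\sup_{x>0}\{U(x)-y\xi x\}-U(X)+y\xi X\Big],
\end{equation}
and the integrand is nonnegative. Suppose also that $\theta\ne0$, that $U$ is Lipschitz, and that $U(x)=x\wedge2$ for $x\ge1$. Then there is an event $A$ of positive probability such that
\begin{equation}\label{e:waste}
V-J(X)\ge\E_\theta[X\one_A]\qquad\text{for all }X\in\mathcal X.
\end{equation}
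\end{lemma}
\begin{proof}
For any payoff $X'$ with values in $[1/n,n]$ we have $V-y\ge\E_\theta[U(X')-y\xi X']$. Maximize pointwise, let $n\to\infty$, and use $\E_\theta[\xi X]\le1$. This gives \eqref{e:gap}.

Under the extra assumptions, $\Q(X\le3/2)\ge1/3$ implies $\PP_\theta(X\le3/2)\ge c$. Hence $V_1<2=V_2$ and $y>0$. Take $A=\{y\xi>1+\mathrm{Lip}(U)\}$ and let $x\to0$ in \eqref{e:gap}.
\end{proof}

\begin{proposition}\label{p:no}
Let $\theta\neq0$ be known. For every learner there is a utility $U\le2$ with $\limsup_{N}\Reg_N/N>0$.
\end{proposition}
\begin{proof}
Suppose that some learner has regret $o(N)$ for all such utilities. We construct Lipschitz utilities $U^j$, starting from $U^0(x)=x\wedge2$. Given $U^j$, put $a_j=2^{-j-1}$ and let $\tau$ be the first episode with $X_k<a_j$. If $\tau=\infty$ almost surely under $U^j$, then \eqref{e:waste} makes the regret linear. So there is $N_j>j$ such that, under $U^j$,
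\[
d_j:=\E[(a_j-X_\tau)\one_{\tau\le N_j}]>0 .
\]
Set $U^{j+1}(x)=U^j(x)-(2N_j/d_j)(a_j-x)^+$.

The limit $U$ is a utility, and it equals $U^j$ on $[a_j,\infty)$. The law of $(\tau,X_\tau)$ is therefore the same under $U$ as under $U^j$. It follows that $\sum_{k\le N_j}\E U(X_k)\le2N_j-2N_j=0$. As $V\ge U(1)=1$, we get $\Reg_{N_j}\ge N_j$ for every $j$, a contradiction.
\end{proof}

Thus a learner who avoids low wealth wastes capital, and a learner who visits it can meet an arbitrarily large loss. This is the only obstruction.

To see this, consider a much larger class of markets. Each episode reveals an independent copy of a continuous vector process of prices and factors. Its law is unknown, and the prices are semimartingales in its filtration. The value $V$ is the supremum over all predictable strategies with nonnegative wealth.

\begin{proposition}\label{p:yes}
Fix any function $\Psi:(0,1]\to[0,\infty)$. There is one learner with $\Reg_N=o(N)$ for every such market and every utility satisfying $U\ge-\Psi$ on $(0,1]$ and $V<\infty$.
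\end{proposition}
\begin{proof}
See Appendix \ref{a:yes}.
\end{proof}

\section{Optimal Regret}\label{s:regret}
From now on $N$ is large and known to the learner. We begin with a bound that does not depend on the structure of the market.

Let the observed path have an arbitrary law. Let $\mathcal A$ be a countable set of strategies, for example a dense subset of all feasible ones. A strategy $\alpha$ yields a terminal wealth $X^\alpha\ge0$ and an additional reward $F^\alpha$, such as an entropy term. Both are known functions of the path, and $\sup_\alpha\E|F^\alpha|<\infty$. The objective is $J(\alpha)=\E[U(X^\alpha)+F^\alpha]$. This description allows incompleteness, jumps, constraints and transaction costs.

Fix $K\ge1$ and $0<b<1$. Let $\hat\E_k$ denote expectation under an estimate of the market law built from the first $k-1$ paths. Its error is
\[
\eta_k=\E\sup_{\alpha,\varphi}\big|(\hat\E_k-\E)[\varphi(X^\alpha)+F^\alpha]\big|,
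\]
where $\varphi$ ranges over nondecreasing functions with $0\le\varphi(x)\le Kx^b$.

\begin{theorem}\label{t:gen}
Suppose that $\sup_\alpha\E[(X^\alpha)^q]\le K$ for some $q>b$. There is a learner such that, for every utility with $0\le U(x)\le Kx^b$,
\[
\Reg_N\le C\big(N^{3/5}+N^{b/q}\big)\log^3N+2\sum_{k=1}^N\eta_k .
\]
The constant depends only on $K$, $b$ and $q$.
\end{theorem}
\begin{proof}
See Appendix \ref{a:gen}.
\end{proof}

\begin{remark}
Let $F^\alpha=0$. If $q\ge2b$ and the estimated laws also obey the moment bound, then the Cauchy--Schwarz inequality bounds $\eta_k$ by a multiple of the expected Hellinger error. With no model at all, one can use the empirical law. For a finite set of uniformly bounded payoffs, the Dvoretzky--Kiefer--Wolfowitz inequality then gives $\sum_k\eta_k\le C\sqrt{N\log(2|\mathcal A|)}$.
\end{remark}

\subsection{The Case where $\gamma=0$}
We return to the Black--Scholes market and allow utilities that are unbounded below. Fix $0<b<1$ and $K\ge1+1/b$. Let $\mathcal U(\Psi,b)$ be the class of all utilities with
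\[
U(x)\ge-\Psi(x)\quad(0<x\le1),\qquad U(x)\le K(1+x^b)\quad(x>0).
\]
The minimax regret $\mathfrak R_N$ is the infimum over learners of the supremum of $\Reg_N$ over $U\in\mathcal U(\Psi,b)$ and $|\theta|\le\Theta$.

\begin{theorem}\label{t:main}
Let $\Psi$ be positive and continuous, with $x^3\Psi(x)$ nonincreasing. Define $\delta_N$ by $\Psi(\delta_N)=N^2\delta_N$. Then
\[
c\big(N\delta_N+N^{3/5}+N^b\big)\ \le\ \mathfrak R_N\ \le\ CN\delta_N+\big(N^{3/5}+N^b\big)e^{C\sqrt{\log N}} .
\]
The lower bound holds even if $\theta=\Theta$ is known. Its last two terms hold already for nonnegative utilities.
\end{theorem}
\begin{proof}
See Appendix \ref{a:main}.
\end{proof}

\begin{corollary}
If $\Psi(x)=Kx^{1-R}$ with $R\ge1$, then
\[
\lim_{N\to\infty}\frac{\log\mathfrak R_N}{\log N}=\max\Big\{\frac35,\ 1-\frac2R,\ b\Big\}.
\]
If $R>5$ and $b<1-2/R$, then $\mathfrak R_N$ is of exact order $N^{1-2/R}$. If instead $\Psi(x)=e^{3/x}$, it is of exact order $N/\log N$.
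\end{corollary}
\begin{proof}
For $R\ge4$ the theorem applies with $\delta_N=(K/N^2)^{1/R}$. For $R<4$ the class lies between its nonnegative members and the class with $R=4$. In the last example $\delta_N\sim3/(2\log N)$.
\end{proof}

The equation for $\delta_N$ balances two losses. Keeping wealth above $\delta$ can cost $N\delta$ in total. Going below $\delta$ may reveal a steep fall in utility, of depth $\Psi(\delta)$. Concavity lets the learner descend in about $N$ small steps and stop after one bad step, which costs only $\Psi(\delta)/N$.

\subsection{The Case where $\gamma>0$}
Entropy regularization smooths the optimal policy, so one might expect it to make learning easier. The next result shows that the exponent does not improve, even when regret is measured by the regularized objective \eqref{e:W}.

\begin{theorem}\label{t:exp}
Let $0<p<1$, $\beta\ge1$, $\gamma>0$ and $K\ge1+1/p$.
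\begin{enumerate}
\item Fix $\epsilon_0>0$ and a known $\theta$. Every learner has $\Reg_N\ge cN^{3/5}$ for some smooth utility with $0\le U(x)\le Kx^p$ that equals $U_p$ outside $[1,e]$ and has relative risk aversion within $\epsilon_0$ of $1-p$. The same holds for $\gamma=0$ if $\theta\ne0$.
\item If $p<3/5$, some learner has $\Reg_N\le CN^{3/5}\log^3N$ for all $|\theta|\le\Theta$ and all utilities with $0\le U(x)\le Kx^p$. If $p\ge3/5$, the same bound is attainable over those that equal $U_p$ above a given wealth level.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{a:exp}.
\end{proof}

\section{RL Algorithm Design}\label{s:alg}
The algorithms alternate between two steps. They compute an upper confidence bound for the utility, and then solve the investment problem for this bound.

\subsection{Utility Evaluation}
Fix an equally spaced grid $\mathcal G$ with $n\le N^C$ points, and known bounds $\underline u\le U\le\overline u$ on $\mathcal G$. Each recorded episode $j$ is assigned a grid point $x_j$, determined by $X_j$, with $|U(X_j)-U(x_j)|\le1/N$. For an interval $I$, let $n_k(I)$ count the recorded $j<k$ with $x_j\in I$. Put
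\[
\Lambda=\big(1+\sqrt{2\log(2n^2N^5)}\big)^2\le C\log N .
\]
Let $\mathcal C_k$ be the set of concave nondecreasing functions $g$ on $\mathcal G$ with $\underline u\le g\le\overline u$ and
\[
\Big|\sum_{j<k,\ x_j\in I}\big(Y_j-g(x_j)\big)\Big|\le\sqrt{\Lambda\,n_k(I)}\qquad\text{for every interval }I .
\]
Define $\bar U_k(x)=\max_{g\in\mathcal C_k}g(x)$, with $\bar U_k=\overline u$ if $\mathcal C_k$ is empty. Each value is given by a linear program of size polynomial in $N$.

Let $E_k\in\mathcal F_{k-1}$ be the event that
\[
\Big|\sum_{j<k',\ x_j\in I}\varepsilon_j\Big|\le(\sqrt\Lambda-1)\sqrt{n_{k'}(I)}\qquad\text{for all }I\text{ and all }k'\le k .
\]
For a fixed $I$, the noises at successive visits form an initial segment of an independent standard normal sequence. A union bound over $n^2$ intervals and $N$ sample sizes gives
\begin{equation}\label{e:good}
\PP(E_{N+1}^c)\le N^{-4}.
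\end{equation}
On $E_k$ we have $U\in\mathcal C_k$, and hence $\bar U_k\ge U$.

The bound $\bar U_k$ can be poor where data are sparse, and the investor cannot choose where the data fall. The following deterministic lemma controls it at the points that are actually visited.

\begin{lemma}\label{l:width}
Suppose that $U\in\mathcal C_k$ for all $k\le N$. Let $I$ be an interval of $\mathcal G$ on which both $\overline u-U$ and the oscillation of $U$ are at most $H$, where $H\ge1$. Then
\[
\sum_{k\le N,\ x_k\in I}(\bar U_k-U)(x_k)\le C\big(H^{1/5}n_{N+1}(I)^{3/5}+H\big)\log^3N .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{a:width}.
\end{proof}

\subsection{Policy Update}\label{s:update}
For Theorem \ref{t:gen}, put $M=\lceil N^{1/q}\rceil$, $h=1/\lceil(KN)^{1/b}\rceil$ and $\mathcal G=h\mathbb Z\cap[0,M]$. Take $\underline u=0$ and $\overline u(x)=Kx^b$. Let $[x]$ be the largest grid point not exceeding $x$. An episode is recorded if $X_k\le M$, with $x_k=[X_k]$. By concavity, $0\le U(X_k)-U(x_k)\le U(h)\le1/N$. In episode $k$ the learner plays a strategy that maximizes
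\[
\hat\E_k\big[\bar U_k([X^\alpha])+F^\alpha\big]
\]
to within $1/N$.

\subsection{Lowering the Wealth Floor}\label{s:floor}
For Theorem \ref{t:main} the learner also maintains a floor on terminal wealth. Choose $\delta$ between $\max\{\delta_N,N^{-2/5}\}$ and twice this number, with $1/(4\delta)$ an integer. Put
\[
h=\delta/N,\qquad\mathcal G=h\mathbb Z\cap[2\delta,N],\qquad\underline u=-N^2,\qquad\overline u(x)=K(1+x^b).
\]
The floor descends along the rungs
\begin{equation}\label{e:rungs}
z_0=1/4,\qquad z_{j+1}=z_j-h\min\big\{N,\lfloor(z_j/\delta)^4\rfloor\big\},
\end{equation}
which end at the first $z_j\le4\delta$. Every step is at most $\delta$.

Choose a constant $c_0\ge1+\Psi(1/4)$ that bounds $\E_\theta(U(X)-U(1/2))^+$ for all $U\in\mathcal U(\Psi,b)$, $|\theta|\le\Theta$ and $X\in\mathcal X$. It exists by H\"older's inequality. By Gaussian tail bounds, we can choose $L=e^{C\sqrt{\log N}}$ so that, for $|\theta|\le\Theta$,
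\begin{equation}\label{e:L}
\Q(\xi>L)\le N^{-2},\qquad\big\|Z_T^\theta\one_{Z_T^\theta>L}\big\|_{L^{1/(1-b)}(\Q)}\le N^{-2}.
\end{equation}
Define a threshold and a bonus for trying a new rung by
\[
\Gamma=2c_0L,\qquad\Xi(z)=2c_0z\min\{L,\ e^{\Theta^2T}z/\delta\}.
\]
Finally, let $\hat\theta_k$ be the average of $\tilde B_T/T$ over earlier episodes, projected onto $[-\Theta,\Theta]$, with $\hat\theta_1=\Theta$. Then $\E|\hat\theta_k-\theta|\le Ck^{-1/2}$.

\begin{algorithm}[H]
\caption{Optimistic investment with a descending floor}\label{alg}
\begin{algorithmic}
\STATE Set $j=0$ and declare the ladder open.
\FOR{$k=1$ to $N$}
\STATE Allow the wealth levels $\mathcal G\cap[z_j,N]$, and set $\varphi_k=\max\{\bar U_k,-3\Gamma\}$.
\STATE If the ladder is open, also allow $z_{j+1}$ and add $\Xi(z_{j+1})$ to $\varphi_k(z_{j+1})$.
\STATE Maximize $\E_{\hat\theta_k}\varphi_k(X)$ over the set $\mathcal X_k$ of $X\in\mathcal X$ with allowed values.
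\STATE Replicate the maximizer, and record $x_k=X_k$ and $Y_k$.
\IF{the ladder is open and $X_k=z_{j+1}$}
\STATE If $Y_k<-2\Gamma$, reject this rung and close the ladder.
\STATE Otherwise increase $j$ by one, and close the ladder if $z_j$ is the last rung.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The maximization is explicit. If $\varphi_k$ attains its maximum over the allowed levels at some $x\le1$, take $X=x$. Otherwise let $X$ maximize $\varphi_k(x)-yx/Z_T^{\hat\theta_k}$ over these levels, with $y>0$ chosen so that $\E^\Q X=1$. Such a $y$ exists because $\hat\theta_k\neq0$ almost surely, which makes the cost continuous in $y$. The payoff is a positive step function of $S_T$, replicated by the Black--Scholes hedge.

\section{Conclusion}\label{s:concl}
Utility maximization can be learned without a parametric strategy or value function, provided that the disutility of low wealth has a known bound. Without such a bound, sublinear regret cannot be guaranteed. In the Black--Scholes market the minimax regret has three sources: noise in the rewards, the search for a safe wealth floor, and the rarity of large wealth. They contribute $N^{3/5}$, $N\delta_N$ and $N^b$, and each is unavoidable.

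Some questions remain open. When the floor does not dominate, our bounds differ by a factor $e^{C\sqrt{\log N}}$. For $\gamma>0$ and $p>3/5$, we have determined the exponent only when the utility is known at large wealth. For incomplete markets and utilities unbounded below, we have proved consistency but no rate.

\section{Appendix}
\subsection{Proof of Proposition \ref{p:yes}}\label{a:yes}
Consider strategies that trade at finitely many rational times, with holdings given by rational polynomials of finitely many past observations at rational times. Stop each one when its wealth leaves $(1/n,n')$, for integers $n,n'\ge2$. Call these countably many strategies \emph{arms}.

The supremum of $J$ over the arms is $V$. Indeed, let $W\ge0$ be a wealth process with finite expected utility, and put $W'=\epsilon+(1-\epsilon)W$. Then
\[
\E U(W_T')\ge\epsilon U(1)+(1-\epsilon)\E U(W_T).
\]
Stochastic integrals are uniform limits in probability of elementary ones, whose coefficients can be approximated in probability by the polynomials above. Hence a sequence of our unstopped strategies has wealth converging uniformly to $W'$ almost surely. Fix $n>1/\epsilon$ and let $n'\to\infty$ along this sequence. The stopped terminal wealths converge to $W'_T$, and they are at least $1/n$ by continuity. Fatou's lemma and $\epsilon\to0$ prove the claim.

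We now use forced sampling, an idea going back to Robbins \cite{robbins}. Let the integer $b_j$ bound $\Psi(1/n)+n'$ over the first $j$ arms. The utilities of their payoffs are bounded in absolute value by $C'b_j$, where constants $C'$ may depend on $U$ and the market. In epoch $j$, play each of these arms $t_j=j^4b_j^2$ times. Then play the one with the best average reward $(j+1)^2t_{j+1}b_{j+1}$ times.

The largest estimation error has mean at most $C'/j$. So the regret per episode in the second stage tends to zero. The first stage of epoch $j+1$ costs at most $C'(j+1)t_{j+1}b_{j+1}$, which is $O(1/j)$ times the length of the preceding stage. Hence $\Reg_N=o(N)$. \qed

\subsection{Proof of Lemma \ref{l:width}}\label{a:width}
\emph{Step 1: a counting bound.} Identify the grid with $\{1,\dots,n\}$. Fix an integer $m\ge1$ and any sequence of points in an interval $I_0$. At a given time, call a subinterval of $I_0$ \emph{full} if it contains at least $m$ earlier points, counted with multiplicity. Call a new point $x$ \emph{covered} if $\{x\}$ is full, or if there are disjoint full intervals $I',I''$ such that
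\begin{equation}\label{e:cover}
x'\text{ lies between }x\text{ and }x'',\quad|x-x'|\le3|x'-x''|\qquad\text{for all }x'\in I',\ x''\in I'' .
\end{equation}
We claim that at most $Cm\log^2(2n)$ points are uncovered. Deleting the covered points leaves the others uncovered, so assume that all points are uncovered.

For $t\ge2m$, let $l_t$ and $r_t$ be the $m$th smallest and $m$th largest of the first $t$ points. Then $l_t$ is nonincreasing and $r_t$ is nondecreasing. No value occurs more than $m$ times, so $l_t=r_t$ forces $t\le3m$. Divide the remaining times into at most $1+\log_2n$ phases according to $2^i\le r_t-l_t<2^{i+1}$.

Let $l,r$ be the values at the first time of a phase. Put $D=r-l$ and $o=(l+r)/2$, and consider the later points of the phase. Fewer than $m$ are at most $l-D$, since otherwise $r_t-l_t$ would double. Likewise fewer than $m$ are at least $r+D$. By symmetry it remains to count those in $(l-D,o]$. Each such point $x$ satisfies
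\begin{equation}\label{e:star}
\text{fewer than $m$ earlier points lie in }[x,o].
\end{equation}
Otherwise \eqref{e:cover} would hold with $I'=[x,o]$ and $I''=I_0\cap[r,\infty)$.

If there are more than $2m$ such points, let $z$ be the $m$th smallest of the first $2m$. By \eqref{e:star}, every subsequent one exceeds $z$, so it lies in a shell $[z+2^j,z+2^{j+1})$ with $0\le j\le\log_2n$. For such a point $x$, the interval $[z+2^j,x]$ is not full. Otherwise \eqref{e:cover} would hold with $I''=I_0\cap(-\infty,z]$. Together with \eqref{e:star}, this limits each shell to $2m$ of these points. Each phase therefore contains at most $Cm\log(2n)$ points, which proves the claim.

\emph{Step 2: covered points have small excess.} Suppose that $|U-\ell|\le a$ on $I_0$ for an affine function $\ell$, and take $m=\lceil\Lambda/a^2\rceil$. Let $g\in\mathcal C_k$. Since also $U\in\mathcal C_k$, the average of $g-\ell$ over the earlier points of a full interval lies in $[-3a,3a]$.

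If \eqref{e:cover} holds for $x_k$, choose $x'\in I'$ with $(g-\ell)(x')\le3a$ and $x''\in I''$ with $(g-\ell)(x'')\ge-3a$. Concavity gives $(g-\ell)(x_k)\le3a+3\cdot6a$. This also holds if $\{x_k\}$ is full. Thus $(\bar U_k-U)(x_k)\le22a$ at every covered point.

\emph{Step 3: summation.} Let $0<a\le H$. Split $I$ into its left endpoint and $O(\log n)$ blocks, on each of which the distance from that endpoint lies in a range $[t,2t)$. On such a block the slope of $U$ lies in $[0,H/t]$. Put $\nu=\lceil\sqrt{H/a}\,\rceil$. Cut the block into $\nu$ equal parts, and cut again wherever the slope crosses a multiple of $H/(t\nu)$. On each piece, $U$ is within $H/\nu^2\le a$ of an affine function. Steps 1 and 2 give
\[
\#\{k:\ x_k\in I,\ (\bar U_k-U)(x_k)>22a\}\le C\sqrt{H/a}\,(1+\Lambda/a^2)\log^3N .
\]
Integrate over $a\in(0,H]$, using the trivial bound $n_{N+1}(I)$ for $a\le a_0$. The sum in the lemma is at most
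\[
22\,a_0\,n_{N+1}(I)+C\big(H+\sqrt H\,\Lambda\,a_0^{-3/2}\big)\log^3N .
\]
If $I$ is visited at all, take $a_0=H^{1/5}n_{N+1}(I)^{-2/5}\log N$. \qed

\subsection{Proof of Theorem \ref{t:gen}}\label{a:gen}
Use the learner of Section \ref{s:update}, and write $\varphi_k(x)=\bar U_k([x])$. On $E_k$,
\[
U(x)\le\varphi_k(x)+1/N+Kx^b\one_{x>M}.
\]
Under any strategy the last term has mean at most $K^2M^{b-q}\le K^2N^{b/q-1}$. Off $E_k$ we use $\E U(X^\alpha)\le C$ and $\varphi_k\ge0$. The choice of $\alpha_k$ and \eqref{e:good} then give
\[
\Reg_N\le\E\sum_{k\le N}(\varphi_k-U)(X_k)+CN^{b/q}+2\sum_{k\le N}\eta_k .
\]
Episodes with $X_k>M$ contribute at most $CN^{b/q}$ to the expectation, by the same tail bound. For the others, $(\varphi_k-U)(X_k)\le(\bar U_k-U)(x_k)\le KM^b$. Their contribution on $E_{N+1}^c$ is bounded, by \eqref{e:good}.

On $E_{N+1}$, apply Lemma \ref{l:width} to the grid intervals $I_0=[0,1]$ and $I_i=(2^{i-1},2^i]$, for $1\le i\le\lceil\log_2M\rceil$, with $H=K2^{ib}$. Markov's inequality gives $\E n_{N+1}(I_i)\le CN2^{-iq}$. By Jensen's inequality the expected total is at most
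\[
C\log^3N\sum_i\big(2^{i(b-3q)/5}N^{3/5}+2^{ib}\big)\le C\big(N^{3/5}+N^{b/q}\big)\log^3N .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{t:main}}\label{a:main}
Steps 1--3 prove the upper bound for Algorithm \ref{alg}. Steps 4 and 5 prove the lower bounds $cN\delta_N$ and $cN^b$. The lower bound $cN^{3/5}$ is the first part of Theorem \ref{t:exp} with $\gamma=0$ and $p=b$, proved in Appendix \ref{a:exp}.

\emph{Step 1: the ladder.} For $x\in[\delta,1]$ we have $\Psi(x)\le\Psi(\delta)(\delta/x)^3\le N^2\delta^4x^{-3}$. In particular $U\ge-N^2$ on $\mathcal G$. Since $N^2\delta^4\ge1$, the slope of $U$ at $x\in[2\delta,1]$ is at most
\[
2\big(U(x)-U(x/2)\big)/x\le CN^2\delta^4x^{-4}.
\]
By \eqref{e:rungs} and $z_{j+1}\ge3z_j/4$,
\begin{equation}\label{e:drop}
U(z_j)-U(z_{j+1})\le CN\delta .
\end{equation}
The interval $[2^i\delta,2^{i+1}\delta)$ contains at most $1+2^i+N8^{-i}$ rungs. On it, $\Xi\le C\min\{2^i\delta L,4^i\delta\}$. Summing over $i\ge0$ with $2^i\delta\le1$ gives
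\begin{equation}\label{e:bonus}
\sum_j\Xi(z_j)\le C(L/\delta+N\delta).
\end{equation}
A trial of a rung is the first observation at that grid point. So on $E_k$ the noise in every earlier trial is at most $\sqrt\Lambda\le\Gamma$ in absolute value. Consequently $U\ge-3\Gamma$ at $z_0$ and at every accepted rung, while $U<-\Gamma$ at a rejected rung.

\emph{Step 2: optimism.} We claim that on $E_k$,
\begin{equation}\label{e:opt}
\sup_{X\in\mathcal X_k}\E_\theta\varphi_k(X)\ge V-C\delta-CLN^{b-1}.
\end{equation}
Take $X\in\mathcal X$ with finite expected utility. By \eqref{e:L} and H\"older's inequality, replacing $X$ by $X\wedge N$ loses at most
\[
C\E_\theta[X^b\one_{X>N}]\le C(LN^{b-1}+N^{-2}).
\]
So assume $X\le N$. Let $z=z_j$ be the current floor, and put $\lambda=h+\E^\Q(z-X)^+\le1/2$. The payoff $(X\vee z)-2\lambda(X-1/2)^+$ costs at most
\[
(1-2\lambda)\E^\Q X+2\lambda-h\le1-h .
\]
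Rounding it up to the grid gives $X'\in\mathcal X_k$. By concavity,
\begin{equation}\label{e:comp}
\varphi_k(X')\ge U(X')\ge U(X\vee z)-2\lambda\big(U(X)-U(1/2)\big)^+ .
\end{equation}
The subtracted term has mean at most $2c_0\lambda$. If $z$ is the last rung, then $\lambda\le5\delta$ and we are done. Otherwise put $z'=z_{j+1}$. Then $\lambda\le2\delta+\E^\Q(z'-X)^+$, so it remains to recover $2c_0\E^\Q(z'-X)^+$ up to $C\delta$.

Suppose that $z'$ has been rejected. To its left, the slope of $U$ is at least $2(U(1/2)-U(z'))\ge2(\Gamma-c_0)\ge2c_0L$. By \eqref{e:L},
\[
\E_\theta[U(X\vee z)-U(X)]\ge2c_0L\,\E_\theta(z'-X)^+\ge2c_0\big(\E^\Q(z'-X)^+-N^{-2}\big),
\]
as required.

Suppose that the ladder is open. Replace $X'$ by the cheaper value $z'$ on $A=\{X<z'\}$. There $\varphi_k(X')\ge U(X)+\Xi(z')$, and \eqref{e:comp} still holds off $A$. By \eqref{e:L} and by the Cauchy--Schwarz inequality, respectively,
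\[
\Q(A)\le L\PP_\theta(A)+N^{-2},\qquad
z'\Q(A)\le z'\sqrt{e^{\Theta^2T}\PP_\theta(A)}\le\delta+\frac{e^{\Theta^2T}z'^2}{\delta}\PP_\theta(A).
\]
Hence $2c_0\E^\Q(z'-X)^+\le2c_0z'\Q(A)\le\Xi(z')\PP_\theta(A)+C\delta$. This proves \eqref{e:opt}.

\emph{Step 3: summation.} For any random variable $F\in L^{1/b}(\Q)$ and $|\theta|,|\theta'|\le\Theta$, H\"older's inequality gives
\begin{equation}\label{e:lip}
|\E_\theta F-\E_{\theta'}F|\le C|\theta-\theta'|\,\|F\|_{L^{1/b}(\Q)}.
\end{equation}
Since $|\varphi_k(x)|\le C(L+x^b)$, optimizing under $\hat\theta_k$ loses at most $CL|\hat\theta_k-\theta|$. Also $|U|$ and $|\varphi_k|$ are at most $CN^2$ on $\mathcal G$, so the bad events contribute $O(1)$. By \eqref{e:opt},
\[
\Reg_N\le C\big(N\delta+LN^b+L\sqrt N\big)+\E\Big[\one_{E_{N+1}}\sum_{k\le N}(\varphi_k-U)(X_k)\Big].
\]
Each rung is tried at most once, so the bonuses in this sum are bounded by \eqref{e:bonus}. At most one trial is rejected, and it contributes at most $C(L+N\delta)$ by \eqref{e:drop}. In every other episode $U(X_k)\ge-3\Gamma$, and the summand without its bonus is $(\bar U_k-U)(X_k)$.

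Apply Lemma \ref{l:width} to $\{x\le1:U(x)\ge-3\Gamma\}$ with $H=CL$. Apply it also to $I_i=(2^{i-1},2^i]$ with $H=C2^{ib}$, for $1\le i\le\lceil\log_2N\rceil$. The budget constraint and \eqref{e:L} give $\E n_{N+1}(I_i)\le CNL2^{-i}$. Summing as in Appendix \ref{a:gen}, we obtain
\[
\Reg_N\le CN\delta+CL/\delta+CL\big(N^{3/5}+N^b\big)\log^3N .
\]
The upper bound follows from the choice of $\delta$.

\emph{Step 4: the lower bound $cN\delta_N$.} Let $\theta=\Theta$, and now write $\delta=\delta_N$. The class contains
\[
U^0(x)=x\wedge2,\qquad U^a(x)=U^0(x)-N^2(a-x)^+\quad(\delta/2\le a\le\delta).
\]
Run the learner under $U^0$, with probability and expectation denoted by $\PP^0$ and $\E^0$. Let $D$ be the event that $X_k<\delta/2$ for some $k\le N$.

Suppose that $\PP^0(D)\le1/2$. With probability at least $3/4$, the event $A$ in \eqref{e:waste} occurs in at least $N\PP_\theta(A)/2$ episodes. So with probability at least $1/4$ this happens while all $X_k\ge\delta/2$. By \eqref{e:waste}, the regret under $U^0$ is at least $cN\delta$.

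Suppose that $\PP^0(D)>1/2$. For $U^a$, the multiplier in Lemma \ref{l:dual} satisfies $y\le2(V_1-V_{1/2})\le3$. So on $\{\xi\le N^2/6\}$ the integrand in \eqref{e:gap} is at least $N^2(a-X)^+/2$. Let $\tau_a$ be the first episode with $X_k<a$, and let $\xi_k$ be the state price density in episode $k$. The runs under $U^a$ and $U^0$ agree until the reward of episode $\tau_a$ is shown. Therefore
\[
\Reg_N(U^a)\ge\frac{N^2}2\,\E^0\big[(a-X_{\tau_a})\,\one\{\tau_a\le N,\ \xi_{\tau_a}\le N^2/6\}\big].
\]
By Markov's inequality, $D\cap\{\max_{k\le N}\xi_k\le N^2/6\}$ has probability at least $1/4$. On this event, $a\mapsto X_{\tau_a}$ is constant on each of at most $N$ intervals that partition $[\delta/2,\delta]$. On each interval its value is at most the left endpoint. The Cauchy--Schwarz inequality for the lengths gives
\[
\int_{\delta/2}^\delta(a-X_{\tau_a})\,da\ge\frac{\delta^2}{8N}.
\]
Averaging over $a$ shows that $\Reg_N(U^a)\ge N\delta/32$ for some $a$.

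\emph{Step 5: the lower bound $cN^b$.} Let $\theta=\Theta$, $\vartheta=\theta\sqrt T$ and $\epsilon=b\vartheta/2$. The variable $\omega=B_T/\sqrt T$ has law $\mathcal N(0,1)$ under $\PP_\theta$ and $\mathcal N(-\vartheta,1)$ under $\Q$. Define $t_1$ by $\PP_\theta(\omega>t_1)=1/(2N)$, and put $t_2=t_1+\epsilon$. For $i=1,2$ let
\[
H_i=1/\Q(\omega>t_i),\qquad U^i(x)=H_2^{b-1}(x\wedge H_i)\le x^b .
\]
With $A=\{t_2+\epsilon<\omega<t_2+2\epsilon\}$, Gaussian tail estimates give
\[
H_2\ge2H_1\ge Ne^{\vartheta t_1},\qquad\PP_\theta(A)\ge cN^{-1}e^{-2\epsilon t_1}.
\]
The variable $\rho_i=e^{-\vartheta(\omega-t_i)}$ is a constant multiple of $\xi$. The payoff $H_i\one_{\omega>t_i}$ costs exactly $1$ and maximizes $(x\wedge H_i)-\rho_ix$ pointwise. Hence, for any $X\in\mathcal X$, its one-episode regrets under $U^1$ and $U^2$ add up to at least
\[
H_2^{b-1}\,\E_\theta\Big[\one_A\big(\rho_1(X-H_1)^++(1-\rho_2)(H_2-X)^+\big)\Big]\ge cH_2^b\,\PP_\theta(A)\ge cN^{b-1}.
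\]
Here we used that $\rho_1$ and $1-\rho_2$ are bounded below by a positive constant on $A$.

Since $\Q(X>H_1)\le1/H_1$, the Neyman--Pearson lemma gives $\PP_\theta(X>H_1)\le1/(2N)$. The two utilities agree on $[0,H_1]$. So the two runs, driven by the same randomness, coincide throughout with probability at least $1/2$. The sum of their regrets is at least $cN^b$. \qed

\subsection{Proof of Theorem \ref{t:exp}}\label{a:exp}
For the lower bound we perturb the CRRA solution of \cite{cg} by bumps with independent signs, as in Assouad's method \cite{tsybakov}. When $\gamma=0$, we allow $s_t=0$ in \eqref{e:W} and drop the entropy. This gives the same value as $\mathcal X$. Indeed, any $X\in\mathcal X$ can be conditioned on the stock, increased to cost $1$, mixed with a small amount of bond, and replicated.

\emph{Step 1: the CRRA solution.} For $a_2>0$ define
\[
G(a_1,a_2)=\sup_\pi\Big\{\sigma\theta ma_1-\tfrac12\sigma^2(m^2+s^2)a_2+\gamma\mathcal H_\beta(\pi)\Big\}.
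\]
The maximizer has mean $m=\theta a_1/(\sigma a_2)$. For $\gamma>0$, pointwise maximization with a Lagrange multiplier shows that it is Gaussian if $\beta=1$, and proportional to $(\text{const}-(u-m)^2)_+^{1/(\beta-1)}$ if $\beta>1$. By scaling, $G-\theta^2a_1^2/(2a_2)$ equals
\[
-\frac\gamma2\log a_2+\text{const}\quad(\beta=1),\qquad\frac\gamma{\beta-1}-c\,a_2^{(\beta-1)/(\beta+1)}\quad(\beta>1).
\]
It vanishes for $\gamma=0$. In all cases $G$ is smooth.

The HJB equation is $v_t+w^pG(w^{1-p}v_w,-w^{2-p}v_{ww})=0$. It is solved by $v^0=f(t)w^p/p$, where
\[
f'=-pG(f,(1-p)f),\qquad f(T)=1 .
\]
The function $G(f,(1-p)f)$ is nonnegative for small $f$ and grows at most linearly, so $f$ is smooth and positive on $[0,T]$. The maximizing policy $\pi^*$ is deterministic. Under it, $\log W$ has independent Gaussian increments, with a variance rate bounded above and away from zero. Write $\E^*$ for the corresponding expectation.

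\emph{Step 2: an upper bound for perturbed problems.} Let $\psi$ be smooth and supported in $[-1,2]$. Suppose that $[\psi]:=\|\psi'\|_\infty+\|\psi''\|_\infty$ is sufficiently small. We claim that, with terminal reward $U_p(w)+\psi(\log w)$, every policy satisfies
\begin{equation}\label{e:pert}
J(\pi)\le v^0(0,1)+\E^*\psi(\log W_T)+C\|\psi\|_\infty[\psi].
\end{equation}
Put $\hat\psi(t,x)=\E^*[\psi(\log W_T)\mid\log W_t=x]$ and $\Delta=|\hat\psi_x|+|\hat\psi_{xx}|$. Differentiate either $\psi$ or the Gaussian kernel, and use $\one_{[-1,2]}(y)\le C\min\{1,e^{py}\}$. This gives
\[
(1+e^{-px})\,\Delta(t,x)\le C\rho(t),\qquad\rho(t):=\min\Big\{[\psi],\frac{\|\psi\|_\infty}{T-t}\Big\}.
\]
Insert $v=v^0+\hat\psi(t,\log w)$ into the HJB equation. The arguments of $G$ move by at most $Ce^{-px}\Delta\le C[\psi]$. The first-order term in the expansion of $G$ is the generator of $\pi^*$ applied to $\hat\psi$, and it cancels $\hat\psi_t$. The residual is therefore at most $Ce^{-px}\Delta^2\le C\rho(t)^2$. Moreover $\int_0^T\rho^2dt\le2\|\psi\|_\infty[\psi]$.

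Since $v$ is bounded below, It\^o's formula, localization, Fatou's lemma and \eqref{e:mom} give \eqref{e:pert}. For $\psi=0$ the policy $\pi^*$ attains equality, so $V(U_p)=v^0(0,1)$.

\emph{Step 3: the gain from knowing the utility.} Fix $\phi\in C_c^\infty(0,1)$ with $|\phi|\le1$ and $\phi''>0$ on $[1/4,3/4]$. Let $1/\ell$ be a large integer. For $\zeta\in[-1,1]^{1/\ell}$ put
\[
\psi_\zeta(x)=\kappa\ell^2\sum_{i=0}^{1/\ell-1}\zeta_i\,\phi(x/\ell-i),\qquad U^\zeta(w)=U_p(w)+\psi_\zeta(\log w).
\]
We have $[\psi_\zeta]\le C\kappa$. So for a small fixed $\kappa\le1$, every $U^\zeta$ is a utility of the required kind. Call $[i\ell,(i+1)\ell]$ cell $i$, and let the $\zeta_i$ be independent fair signs.

An investor who knows $\zeta$ can follow $\pi^*$ until $t_0=T-\tau_0\ell^2$. If $\log W_{t_0}$ lies in the middle third of cell $i$, she multiplies all later actions by $1+u$, where $u=\epsilon_1\zeta_i$. Otherwise she keeps $\pi^*$. The expression maximized in $G$ is smooth in $u$ and maximal at $u=0$. By It\^o's formula, the change loses at most $C\epsilon_1^2\ell^2$ in the objective for $U_p$.

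Condition on such a value of $\log W_{t_0}$. Then $\omega=\ell^{-1}\log W_T-i$ is Gaussian with variance $(1+u)^2\nu$, where $c\tau_0\le\nu\le C\tau_0$. Its mean is within $O(\ell)$ of $[1/3,2/3]$ and has $u$-derivative $O(\ell)$. For a small fixed $\tau_0$, small $\ell$ and $|u|\le1/2$,
\[
\frac d{du}\E\phi(\omega)=(1+u)\,\nu\,\E\phi''(\omega)+O(\ell)\ge c .
\]
After averaging over the signs, bump $i$ thus contributes at least $c\epsilon_1\ell^2$. Every bump whose sign was not used contributes zero. The middle thirds have total probability at least $c$. Fixing $\epsilon_1$ small, we find $c_1>0$ with
\begin{equation}\label{e:oracle}
\E V(U^\zeta)\ge V(U_p)+c_1\ell^2 .
\end{equation}

\emph{Step 4: the learner misses this gain.} Let $\bar\zeta=\E[\zeta\mid\mathcal F_{k-1}]$. Only the rewards carry information about $\zeta$. Comparison with the law $\mathcal N(U_p(X_k),1)$ shows that each adds at most $\ell^4/2$ to the mutual information $\mathrm I$. By Pinsker's inequality and the independence of the signs,
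\[
\sum_i\E\bar\zeta_i^2\le2\sum_i\mathrm I(\zeta_i;\mathcal F_{k-1})\le2\,\mathrm I(\zeta;\mathcal F_{k-1})\le N\ell^4 .
\]
The objective is affine in $\zeta$. Hence the learner's conditional expected objective in episode $k$ is at most $V(U^{\bar\zeta})$.

Fix a small $\epsilon>0$, assume $\ell\le\epsilon$, and put $\mathcal S=\{i:|\bar\zeta_i|>\epsilon\}$. Then $\E|\mathcal S|\le N\ell^4/\epsilon^2$. By mollification, choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ on the cells in $\mathcal S$, is supported within distance $\ell/\epsilon$ of them, and satisfies $[\ell^2\chi]\le C\epsilon^2$. Then $\psi_{\bar\zeta}\le\epsilon\ell^2+\ell^2\chi$. Under $\pi^*$ the density of $\log W_T$ is bounded, so $\E^*\chi(\log W_T)\le C\ell|\mathcal S|/\epsilon$. Now \eqref{e:pert} gives
\[
\E V(U^{\bar\zeta})\le V(U_p)+\ell^2\big(\epsilon+C\epsilon^2+CN\ell^5\epsilon^{-3}\big).
\]
Choose $\epsilon$ small, and then let $\ell$ be a small multiple of $N^{-1/5}$, so that the bracket is at most $c_1/2$. By \eqref{e:oracle}, the regret averaged over $\zeta$ is at least $c_1N\ell^2/2\ge cN^{3/5}$. This proves the first part.

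\emph{Step 5: the upper bound.} Let $\tau$ be the minimum of $T$ and the first time at which $|\tilde B_t|=C_1\sqrt{\log N}$. Modify a policy by using the uniform density on $[-1/2,1/2]$ after $\tau$. This density has zero entropy for every $\beta$. For large $C_1$, the modification loses at most $C/N$, by $U\ge0$, \eqref{e:mom} and H\"older's inequality. For a suitable $L=e^{C\sqrt{\log N}}$,
\[
1/L\le Z_\tau^\theta\le L,\qquad|Z_\tau^\theta-Z_\tau^{\theta'}|\le L|\theta-\theta'| .
\]
The uniform policy shows that $V\ge0$. By \eqref{e:mom}, every policy with $J\ge V-1$ thus has $\E_\theta\int_0^TW_t^p|\mathcal H_\beta(\pi_t)|dt\le C$. After the modification, its entropy reward $F$ is determined at time $\tau$ and satisfies $\E^\Q|F|\le C_2L$.

Among the modified policies with this bound, choose a countable set $\mathcal A$ whose pairs $(W_T,F)$ are dense in $L^1(\Q)\times L^1(\Q)$. The objective is continuous in this norm, because $Z^\theta_\tau\le L$ and $|U(x)-U(x')|\le K|x-x'|^p$. Hence $\sup_{\mathcal A}J\ge V-C/N$ for all $U$ and $\theta$.

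Apply Theorem \ref{t:gen} with $b=p$, $\hat\E_k=\E_{\hat\theta_k}$, and $K$ enlarged if necessary. The last display and \eqref{e:lip} give
\[
\sum_{k\le N}\eta_k\le CL^2\sqrt N\le CN^{3/5}.
\]
By \eqref{e:mom}, every $q\in(p,1)$ is allowed. If $p<3/5$, take $q=5p/3$.

If $U=U_p$ above a given level $\bar w$, take $X^\alpha=W_T\wedge\bar w$ instead. Add the known amount $(U_p(W_T)-U_p(\bar w))^+$ to $F^\alpha$ and subtract it from the observed reward. The bound on $\eta_k$ still holds by \eqref{e:lip}, and now $q=2$ is allowed. This proves the second part. \qed

\end{document}
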